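# On the price of uniform and power law Fourier sampling for gradient sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal on $\mathbb Z_N^d$, with $d\in\{1,2\}$ and $N$ a large power of two, has an $s$-sparse gradient. We observe its mean and $m$ Fourier coefficients drawn with density proportional to $|k|^{-\alpha}$, subject to worst case noise. For $0\le\alpha<1$ and $16\le s\le m\le cN^{d-\alpha}$, we prove that every decoder, even one that knows a set of $s$ points containing the edges, amplifies the noise by at least a constant times
$$1+N^{1-d/2}\sqrt s\,(s/m)^{\frac{1+\alpha}{2(1-\alpha)}} .$$
If also $m\ge Cs\log^3N$, a convex program based on long range differences attains this factor up to logarithms. In this range, bounded amplification in two dimensions therefore costs about $s^{2/(1+\alpha)}$ samples, and $s^2$ for uniform sampling. For $1\le\alpha<2$, order $s\log^6N$ samples suffice.

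In particular, no decoder improves Poon's signal error bounds for order $s\log N$ uniform samples by more than logarithmic factors. We also show that total variation minimization gains at most logarithmic factors from further uniform samples, for $s\log^{22}N\le m\le cN^d$ and, in two dimensions, $s\ge2N$.

## 1 Introduction

Candès, Romberg and Tao [5] showed that a signal with an $s$-sparse gradient can be recovered exactly from order $s\log N$ uniformly random Fourier coefficients. Poon [12] extended this to noisy data and inexact sparsity. Our subject is the extent to which her estimates can be improved, and we begin by recalling one of them.

Let $d\in\{1,2\}$ and $G=\mathbb Z_N^d$, where $N$ is a sufficiently large power of two. For $z\in\mathbb C^G$ put
$$Az(k)=\sum_{t\in G}z(t)e^{2\pi ik\cdot t/N},\qquad D_uz=z(\cdot+u)-z,\qquad Dz=(D_{e_i}z)_{i=1}^d,$$
$$\|z\|_{TV}=\sum_t|Dz(t)|,\qquad \sigma_s(z)=\min_{|\Delta|\le s}\sum_{t\notin\Delta}|Dz(t)| .$$
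We call $z$ *gradient $s$-sparse* if $\sigma_s(z)=0$. (In [12] the two partial differences are packed into one complex number. The definitions agree on real images.)

A *sampling list* is $\Omega=(k_0,k_1,\dots,k_m)$ with $k_0=0$, repetitions being allowed. Write $A_\Omega z=(Az(k_i))_{i=0}^m$ and $\|z\|_\Omega=m^{-1/2}\|A_\Omega z\|_2$. Data $y$ are *$\delta$-admissible* for $x$ if $\|y-A_\Omega x\|_2\le\sqrt m\,\delta$. For a seminorm $\mathcal J$, consider
$$\min_{z\in\mathbb C^G}\mathcal J(z)\quad\text{subject to}\quad\|A_\Omega z-y\|_2\le\sqrt m\,\delta .\tag{1.1}$$
The choice $\mathcal J=\|\cdot\|_{TV}$ is *total variation (TV) minimization*.

**Theorem 1.1** ([12, Theorems 2.3 and 2.4]). *Fix $x$, and draw $m\ge Cs\log N\,(1+\log\epsilon^{-1})$ frequencies uniformly without replacement. With probability exceeding $1-\epsilon$, every TV minimizer $\hat x$ for $\delta$-admissible data satisfies*
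$$\|\hat x-x\|_2\le CN^{1-d/2}\left(\sqrt s\,\delta+\log^{1/2}(m)\log(s)\,\sigma_s(x)\right).$$

Poon obtained polynomially smaller bounds by adding samples concentrated at low frequencies. This leaves two questions.

1. Are better bounds possible for uniform sampling? This is stated as open in [12, Section 2.2]. An improvement could come from a sharper proof, from more samples, or from another decoder.
2. How strongly must the samples concentrate at low frequencies before noise ceases to be amplified?

We answer both questions for the best decoder and for power law densities, up to logarithmic factors and in the ranges stated below. We also give examples showing that TV minimization can be polynomially worse than the best decoder.

### Related results and overview

The closest upper bounds are those of Adcock, Dexter and Xu [1]. With order $s\log^2s\log N$ uniform samples, they remove the logarithms from the error in Theorem 1.1 and make it hold for all $x$ at once. Their noise term is still $N^{1-d/2}\sqrt s\,\delta$, however large $m$ is.

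For steeper densities and weighted noise models, robust recovery was proved by Krahmer and Ward [10], building on [11], and by Xu and Fan [14] with a nonconvex algorithm. The principle of comparing samples with degrees of freedom at each scale is central to [2].

On the negative side, Cai and Xu [4] showed that one dimensional TV minimization needs about $\sqrt{sN}$ Gaussian measurements. That obstruction to exact recovery is absent for Fourier measurements, as stressed in [7]. Alaifari, Alberti and Gauksson [3] studied adversarial artifacts consisting of single spikes, which in our normalization give amplification of order one. We know of no earlier sharp lower bound on noise amplification for these sampling schemes.

Section 2 states the results, Section 3 interprets them, and Section 4 contains the proofs. The main construction is in Section 4.2.3.

## 2 Main results

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$, or on $c_0$ in Theorem 2.3. Let $|k|$ be the maximum norm of the representative of $k$ in $(-N/2,N/2]^d$, and let $\langle k\rangle=\max\{1,|k|\}$. For $0\le\alpha<d$, let $p_\alpha$ be the probability measure proportional to $\langle k\rangle^{-\alpha}$, so that $p_\alpha(k)\asymp N^{\alpha-d}\langle k\rangle^{-\alpha}$. For $\alpha<1$ define
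$$\theta=\frac{1+\alpha}{2(1-\alpha)},\qquad \mathcal A_\alpha(s,m)=1+N^{1-d/2}\sqrt s\,\Big(\frac sm\Big)^{\theta}.$$
For $d=2$ and $1\le\alpha<2$, set $\mathcal A_\alpha=1$.

### 2.1 A lower bound for all decoders

A *decoder* is any map $\Psi$ from pairs $(\Omega,y)$ to $\mathbb C^G$.

**Theorem 2.1.** *Let $0\le\alpha<d$ and $16\le s\le m\le cN^{d-\alpha}$. Suppose that each of $k_1,\dots,k_m$ has law $p_\alpha$. They need not be independent.*

*(i) There is a set $\Delta$ with $|\Delta|\le s$ with the following property. For every $\delta>0$ and every decoder $\Psi$, there is a real $x$ with $Dx$ supported in $\Delta$ such that, with probability at least $3/4$, some $\delta$-admissible $y$ satisfies*
$$\|\Psi(\Omega,y)-x\|_2\gtrsim\mathcal A_\alpha(s,m)\,\delta .$$

*(ii) For every decoder $\Psi$ there is a real nonconstant $x$ such that, with probability at least $3/4$,*
$$\|\Psi(\Omega,A_\Omega x)-x\|_2\gtrsim N^{1-d/2}\|x\|_{TV}\ge N^{1-d/2}\sigma_s(x).$$

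**Remark.** The signal is fixed before $\Omega$ is drawn, so the theorem applies to nonuniform guarantees such as Theorem 1.1. The decoder may depend on $\Delta$ and $\delta$. For $\alpha=0$ and $m\asymp s\log N$, part (i) gives the error $N^{1-d/2}\sqrt{s/\log N}\,\delta$. Together with the elementary part (ii), this shows that both terms in Theorem 1.1 are optimal up to logarithms, among all decoders.

### 2.2 Matching upper bounds

Let $Q_\ell=\{0,\dots,\ell-1\}^d$ and
$$\omega_\ell(z)=\ell^{-d}\sum_{u\in Q_\ell}\|D_uz\|_1 .$$
Our decoders solve (1.1) with $\mathcal J$ a positive combination of the $\omega_\ell$. These are nonlocal variants of total variation, in the spirit of [8], with weights that do not depend on the signal.

**Theorem 2.2.** *Let $0\le\alpha<1$ and $Cs\log^3N\le m\le N^{d-\alpha}$. Let $k_1,\dots,k_m$ be i.i.d. with law $p_\alpha$, and let $\mathcal J$ be given by (4.12). With probability at least $1-1/N$, for all $x$, all $\delta\ge0$ and all $\delta$-admissible $y$, every minimizer of (1.1) satisfies*
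$$\|\hat x-x\|_2\lesssim\mathcal A_\alpha\big(s,m/\log^3N\big)\,\delta+N^{1-d/2}\sigma_s(x).$$

**Theorem 2.3.** *Let $Cs\log^6N\le m\le N^d$. Let $k_1,\dots,k_m$ be independent, and suppose that the average $p$ of their laws satisfies*
$$p(k)\ge c_0N^{-d}\max\Big\{1,\frac N{\langle k\rangle\log N}\Big\}\qquad(k\in G).$$
*Let $\mathcal J$ be given by (4.13). With probability at least $1-1/N$, for all $x$, all $\delta\ge0$ and all $\delta$-admissible $y$, every minimizer of (1.1) satisfies*
$$\|\hat x-x\|_2\lesssim\delta+\frac{\sqrt N}s\,\sigma_s(x)\quad(d=1),\qquad\|\hat x-x\|_2\lesssim\delta+\sigma_s(x)\quad(d=2).$$

**Remark.** For $d=2$ the hypothesis holds for $p_\alpha$ with $1\le\alpha<2$. Both terms then match Theorem 2.1 in the common range of $m$. For $d=1$ it holds when half the samples are uniform and half have density proportional to $1/\langle k\rangle$. For this mixture, the noise terms in [12, Theorem 2.1] and [1, Theorem 3.3] are at least of order $\sqrt{N/s}\,\delta$. Theorem 2.3 replaces them by $\delta$.

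### 2.3 The limits of total variation minimization

The next two results show that the change of decoder is needed.

**Theorem 2.4.** *Let $s\ge2N^{d-1}$ and $s\log^{22}N\le m\le cN^d$, and let $k_1,\dots,k_m$ be i.i.d. uniform. There are a real gradient $s$-sparse $x$, a real $w$ and $\delta>0$, none depending on $\Omega$, such that the following holds with probability at least $3/4$. The data $y=A_\Omega(x+w)$ are $\delta$-admissible for $x$, and every TV minimizer satisfies*
$$\|\hat x-x\|_2\gtrsim\frac{N^{1-d/2}\sqrt s}{\log^3N}\,\delta .$$

By Theorem 2.2, TV minimization thus loses a factor $\sqrt{m/s}$, up to logarithms, against another convex program using the same data.

**Proposition 2.5.** *Let $d=1$ and $2\le s\le m\le cN$. Let $\Omega$ be any list in which some frequency $k$ with $|k|\ge N/4$ occurs exactly once. There are a complex gradient $s$-sparse $x$, a number $\delta>0$, $\delta$-admissible data and a TV minimizer $\hat x$ with*
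$$\|\hat x-x\|_2\gtrsim s\sqrt N\,m^{-3/2}\,\delta .$$

**Remark.** When $m/s$ is polylogarithmic, this is $\sqrt{N/s}\,\delta$ up to logarithms. Here $x$ depends on $\Omega$ and only one minimizer is exhibited. The proposition therefore limits guarantees for all signals and all minimizers, such as [1, Theorem 3.3].

## 3 Explanation of the results

This section is heuristic and is not used in the proofs.

### 3.1 The critical exponent

Let $d=2$. Edges of total length $s$ leave about $s/\ell$ degrees of freedom at spatial scale $\ell$. These are seen by the frequencies $|k|\lesssim N/\ell$, of which about $m\ell^{\alpha-2}$ are sampled. If $\alpha\ge1$, the samples keep pace at every scale. If $\alpha<1$, they run out at
$$\ell_0\approx(m/s)^{1/(1-\alpha)} .$$

A square of side comparable to $s$ has energy $s^2$, of which only $s\ell$ lies at scale $\ell$. By adding smaller squares of total perimeter $O(s)$, we can cancel its samples at all scales coarser than $\ell_0$. The density gives scale $\ell$ the weight $\ell^\alpha$, so the measured energy that remains is about $s\ell_0^{1+\alpha}$. The amplification is then $(s/\ell_0^{1+\alpha})^{1/2}=\sqrt s\,(s/m)^\theta$.

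For uniform sampling this equals $s/\sqrt m$. The number of samples needed for exact recovery is the perimeter $s$, whereas the number needed for bounded amplification is the area $s^2$ that this perimeter can enclose.

### 3.2 Why total variation wastes samples

A fine staircase approximation to a cosine differs from the cosine by a small sawtooth. If the lowest frequency is not sampled, the staircase and the sawtooth give the same data, so the staircase is admissible as noise.

In Theorem 2.4, the true signal consists of isolated spikes. The cheapest way to reduce total variation is to spend almost the whole noise allowance on lowering them. The minimizer then fits the remaining noise with the staircase, which has less variation than the sawtooth and a far larger norm.

## 4 Proofs

Throughout, $L=\log^3N$, and $P_T$ denotes restriction to $T$. For a sampling law $p$, write $[f]^2=\sum_kp(k)|Af(k)|^2$. Parseval's identity reads $\|f\|_2^2=N^{-d}\sum_k|Af(k)|^2$.

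### 4.1 Preliminaries

Let $M_\ell z=\ell^{-d}\sum_{u\in Q_\ell}z(\cdot+u)$, so that $\|z-M_\ell z\|_1\le\omega_\ell(z)$. The Fourier multiplier $\beta_\ell$ of $M_\ell$ is a product of normalized Dirichlet kernels. Hence
$$|\beta_\ell(k)|\le\min\Big\{1,\frac N{2\ell|k|}\Big\},\qquad|\beta_\ell(k)|\ge(2/\pi)^d\ \text{ if }|k|\le\frac N{2\ell}.\tag{4.1}$$

Let $\ell$ be even. If $|u|\le\ell/2$, average the inequality $\|D_uz\|_1\le\|D_vz\|_1+\|D_{v+u}z\|_1$ over $v\in Q_\ell\cap(Q_\ell-u)$. This gives $\|D_uz\|_1\le8\omega_\ell(z)$, and therefore
$$\max_{|u|\le\ell}\|D_uz\|_1\le16\,\omega_\ell(z).\tag{4.2}$$

We use the discrete Poincaré inequality: $\|f\|_2\lesssim N^{1-d/2}\|f\|_{TV}$ whenever $f$ has mean zero [11, 12]. Telescoping gives $\|D_{e_i}M_\ell z\|_1\le\ell^{-1}\|D_{\ell e_i}z\|_1$. Also $|Az(0)|\le\sqrt m\|z\|_\Omega$ and $m\le N^d$. So, for even $\ell$,
$$\|M_\ell z\|_2\lesssim\|z\|_\Omega+N^{1-d/2}\,\omega_\ell(z)/\ell .\tag{4.3}$$

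For any $f,g$ and any set $T$, the triangle inequality gives
$$\|f\|_1\le2\|P_Tf\|_1+2\|P_{T^c}g\|_1+\|g+f\|_1-\|g\|_1 .\tag{4.4}$$

For $u\in Q_\ell$, the vector $D_ux$ is a sum of at most $2\ell$ translates of partial differences of $x$. Outside some set of size at most $2\ell s$, its $\ell^1$ norm is therefore at most $2\ell\sigma_s(x)$. Consequently, if $\mathcal J=\sum_j\lambda_j\omega_{\ell_j}$ with $\lambda_j>0$, and $\mathcal J(x+z)\le\mathcal J(x)$, then (4.4) yields
$$\mathcal J(z)\le2\sum_j\lambda_j\Big(\max_{u\in Q_{\ell_j},\ |T|\le2\ell_js}\|P_TD_uz\|_1+2\ell_j\sigma_s(x)\Big).\tag{4.5}$$

### 4.2 Proof of Theorem 2.1

#### 4.2.1 From subspaces to decoders

The following is a randomized form of the usual indistinguishability argument of optimal recovery [6].

**Lemma 4.1.** *Let $V\subset\mathbb R^G$ be a fixed subspace and let $a>0$. Suppose that, with probability at least $0.9$, some nonzero $z\in V$ satisfies $\|z\|_2\ge a\|z\|_\Omega$. Then for every $\delta>0$ and every decoder, there is $x\in V$ such that, with probability at least $0.81$, some $\delta$-admissible data produce an error of at least $a\delta/20$.*

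*Proof.* For each of the finitely many lists $\Omega'$ with the stated property, choose $z_{\Omega'}\in V$ with $\|z_{\Omega'}\|_2=a\delta$ and $\|z_{\Omega'}\|_{\Omega'}\le\delta$. Let $x=\sum_{\Omega'}\xi_{\Omega'}z_{\Omega'}$. The coefficients are uniform on $\{0.1,0.2,\dots,1\}$, and independent of each other and of $\Omega$.

Condition on $\Omega=\Omega'$ and on all coefficients except $\xi_{\Omega'}$. The data $y=A_\Omega(x-\xi_{\Omega'}z_{\Omega'})$ are then fixed, and are admissible for all ten possible values of $x$. These values are $a\delta/10$ apart, so at most one lies at distance less than $a\delta/20$ from $\Psi(\Omega,y)$. The overall probability of failure is at least $0.81$. Some fixed value of $x$ therefore has at least this probability of failure. ∎

Part (ii) follows in the same way. Take $x=\xi\cos(2\pi t_1/N)$ with $\xi$ as above. The frequencies $\pm e_1$ are missed with probability $1-O(mN^{\alpha-d})\ge0.9$, and in that case the data vanish. Some fixed $\xi$ thus gives an error $\gtrsim N^{d/2}$ with probability at least $0.81$, while $\|x\|_{TV}\le4N^{d-1}$.

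For part (i), the span of $z=1_{\{0\}}$ gives $a\asymp1$, since $\|z\|_\Omega^2\le2$. This settles $\alpha\ge1$. For $\alpha<1$, it remains to find a subspace $V$, all of whose gradients lie in one set of size at most $s$, for which
$$a^2\gtrsim sN^{2-d}(s/m)^{2\theta}.\tag{4.6}$$

#### 4.2.2 Staircases

The first example uses the periodic spectrum familiar from the Dirac comb in [5].

**Lemma 4.2.** *Let $\alpha<1$, let $m\le cN^{d-\alpha}$, and let each $k_i$, $i\ge1$, have law $p_\alpha$. Let $4\le K\le N$ be a power of two, and put $w(t)=\cos(2\pi\lfloor Kt_1/N\rfloor/K)$. Then $w$ is gradient $KN^{d-1}$-sparse, and*
$$\|w\|_2^2=N^d/2,\qquad\|w\|_{TV}=4N^{d-1},\qquad|Aw(e_1)|\ge N^d/\pi .$$
*With probability at least $0.9$,*
$$\|w\|_\Omega^2\lesssim\frac{N^{d-1}}K\Big(\frac m{KN^{d-1}}\Big)^{2\theta}.$$

*Proof.* The sparsity and the two norms are immediate. For $d=1$,
$$Aw(k)=\sum_{j=0}^{K-1}\cos(2\pi j/K)e^{2\pi ikj/K}\sum_{t=0}^{N/K-1}e^{2\pi ikt/N}.$$
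The first sum is $K/2$ if $k\equiv\pm1\pmod K$, and is zero otherwise. With (4.1), this gives the bound at $e_1$. For $d=2$, the transform is $N$ times this expression on the first axis, and zero elsewhere. Summation by parts gives $|Aw(k)|\le N^d/|k|$.

Apart from $\pm e_1$, the spectrum has at most four frequencies with $|k|=jK\pm1$ for each $j\ge1$. Put
$$j_0=\rho\,\frac NK\Big(\frac{KN^{d-1}}m\Big)^{1/(1-\alpha)} .$$
Choose $\rho$ small, and then $c$ small enough that $j_0\ge1$. The probability of sampling $\pm e_1$, or one of these frequencies with $j\le j_0$, is at most
$$CmN^{\alpha-d}\big(1+K^{-\alpha}j_0^{1-\alpha}\big)\le C(c+\rho^{1-\alpha})\le0.05 .$$
The expected contribution of the other frequencies to $\|w\|_\Omega^2$ is
$$\lesssim\sum_{j>j_0}N^{d+\alpha}(jK)^{-2-\alpha}\lesssim N^{d+\alpha}K^{-2-\alpha}j_0^{-1-\alpha}.$$
Substitute the value of $j_0$ and apply Markov's inequality. ∎

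If $s\ge4N^{d-1}$, take the largest $K$ with $KN^{d-1}\le s$ and let $V$ be the span of $w$. This gives (4.6). Only the case $d=2$, $s<4N$ remains.

#### 4.2.3 Hiding a square

Let $r=\lfloor s/16\rfloor\le N/4$ and $g=1_{Q_r}$. Put
$$\gamma=\frac{1-\alpha}4,\qquad\ell_0=\Big\lceil\Big(\frac m{\varepsilon s}\Big)^{1/(1-\alpha)}\Big\rceil,\qquad\ell_j=2^j\ell_0,$$
where $\varepsilon=\varepsilon(\alpha)\le1$ is chosen below. The right side of (4.6) is comparable to $r/\ell_0^{1+\alpha}$. If $\ell_0>r$, the span of $1_{\{0\}}$ suffices. Otherwise, let $J$ be maximal with $\ell_J\le r$. For $0\le j\le J$ define
$$b_j=\ell_j^{-2}1_{Q_{\ell_j}},\qquad B_j=\Big\{k:|k|\le\frac N{2\ell_j}\Big\},\qquad n_j=c_12^{-\gamma j}\frac s{\ell_j}.$$
Here $c_1=c_1(\alpha)$ is so small that $\sum_j4\ell_jn_j\le s/100$. Note that $B_J\subset\dots\subset B_0$, and that
$$\rho_j:=m\ell_j^{\alpha-2}/n_j\le(\varepsilon/c_1)\,2^{-3\gamma j}.\tag{4.7}$$

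**Step I: the subspace.** Form $X_j\subset G$ by including each point with probability $n_j/N^2$. All these choices are independent of each other and of $\Omega$. Let $V$ be the real span of the constants, of $g$, and of all translates $b_j(\cdot-t)$ with $t\in X_j$.

The gradient of a square of side $\ell$ is supported on at most $4\ell$ points. By Markov's inequality, with probability at least $0.98$, all gradients of elements of $V$ lie in one set of size at most $4r+s/2\le s$.

**Step II: estimates on the samples.** For $k\ne0$, let $\nu(k)$ be the number of occurrences of $k$ in $\Omega$ plus the number of occurrences of $-k$. Set $\nu(0)=0$, and let $\Gamma$ be the support of $\nu$. Write
$$\mathcal E(f;B)=\sum_{k\in B}\nu(k)|Af(k)|^2,\qquad\mathcal E(f)=\mathcal E(f;G).$$
We have $\mathbb E\nu(k)\le2mp_\alpha(k)$. Two estimates will be used, both for $1\le\ell\le N$.

First, let $f$ be supported on a square of side $\ell$. The frequencies $|k|\le N/\ell$ have total probability $\lesssim\ell^{\alpha-2}$, and $|Af|^2\le\ell^2\|f\|_2^2$. At all other frequencies, $p_\alpha\lesssim N^{-2}\ell^\alpha$. Hence $[f]^2\lesssim\ell^\alpha\|f\|_2^2$.

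Second, $|\beta_{2\ell}(k)|\le1/2$ when $|k|>N/(2\ell)$. For every $f$, therefore,
$$\sum_{|k|>N/(2\ell)}p_\alpha(k)|Af(k)|^2\lesssim\ell^\alpha\|f-M_{2\ell}f\|_2^2\lesssim\ell^{1+\alpha}\|f\|_\infty\|f\|_{TV}.$$

Put $W_{ij}=\mathcal E(b_i;B_j^c)$ for $i>j$, and $W_{jj}=\mathcal E(b_j)$. Apply these two estimates and Markov's inequality, using $\sum_i(i+1)2^{-\gamma i}<\infty$. There is a constant $H=H(\alpha)$, independent of $\varepsilon$, such that with probability at least $0.99$, for all $0\le j\le i\le J$,
$$\mathcal E(g)\le Hmr^{2+\alpha},\qquad\mathcal E(g;B_j^c)\le H2^{\gamma j}m\ell_j^{1+\alpha}r,\qquad W_{ij}\le H2^{\gamma i}m\ell_j^{1+\alpha}\ell_i^{-3}.\tag{4.8}$$

Also $N^{-2}\sum_{k\ne0}|Ag(k)|^2\ge15r^2/16$. The part of this sum over $\Gamma$ has expectation at most $2m\|p_\alpha\|_\infty r^2\lesssim cr^2$. For small $c$, with probability at least $0.99$,
$$N^{-2}\sum_{k\notin\Gamma\cup\{0\}}|Ag(k)|^2\ge r^2/2 .\tag{4.9}$$
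Fix $\Omega$ satisfying (4.8) and (4.9). Expectations below are over the sets $X_j$.

**Step III: cancellation from coarse to fine scales.** Start with $z_{J+1}=g$. For $j=J,\dots,0$, define $f_j$, $v_j$ and $z_j$ by
$$Af_j=1_{\Gamma\cap B_j}\frac{Az_{j+1}}{Ab_j},\qquad v_j=\frac{N^2}{n_j}\sum_{t\in X_j}f_j(t)\,b_j(\cdot-t),\qquad z_j=z_{j+1}-v_j .$$
The set $\Gamma\cap B_j$ is symmetric, so these vectors are real and $z_j\in V$.

Given $X_{j+1},\dots,X_J$, the variable $Av_j(k)$ has mean $1_{\Gamma\cap B_j}(k)Az_{j+1}(k)$. Since $|Ab_j|=|\beta_{\ell_j}|$, Parseval's identity and (4.1) bound its variance by
$$|Ab_j(k)|^2\,\frac{N^2}{n_j}\|f_j\|_2^2\le7\,|Ab_j(k)|^2\,\frac{\mathcal E(z_{j+1})}{n_j}.\tag{4.10}$$

If $k\in\Gamma\cap B_j$, then $Az_j(k)$ has conditional mean zero. If $k\notin\Gamma\cap B_j$, then the $Av_i(k)$, $i\ge j$, are martingale differences, because the sets $B_i$ are nested. With $E_j=\mathbb E\,\mathcal E(z_j)$, we obtain
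$$E_j\le\mathcal E(g;B_j^c)+7\sum_{i=j}^JW_{ij}\frac{E_{i+1}}{n_i}.$$

Put $a_j=E_j/(m\ell_j^{1+\alpha}r)$. By (4.8), $a_{J+1}\le H$ and
$$a_j\le H2^{\gamma j}+28H\sum_{i=j}^J2^{\gamma i}\rho_i\,a_{i+1}.$$
Suppose that $a_i\le2H2^{\gamma i}$ for all $i>j$. By (4.7), the last term is at most $CH^2\varepsilon\sum_i2^{-\gamma i}$, which is at most $H$ for small $\varepsilon$. Downward induction gives $a_j\le2H2^{\gamma j}$ for all $j$. In particular,
$$E_0\le2Hm\ell_0^{1+\alpha}r .$$

**Step IV: the square survives.** At frequencies outside $\Gamma$, all corrections are martingale differences. By (4.10) and (4.7), after decreasing $\varepsilon$,
$$\mathbb E\,N^{-2}\sum_{k\notin\Gamma}|A(z_0-g)(k)|^2\le7\sum_i\frac{E_{i+1}}{\ell_i^2n_i}\le28r\sum_i\ell_i\rho_ia_{i+1}\le10^{-4}r^2 .$$
With probability at least $0.98$, the random quantity on the left is at most $r^2/100$ and $\mathcal E(z_0)\le100E_0$.

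On this event, let $z\in V$ be $z_0$ minus its mean. By (4.9) and the triangle inequality,
$$\|z\|_2\ge r/2,\qquad\|z\|_\Omega^2\le\mathcal E(z_0)/m\lesssim\ell_0^{1+\alpha}r .$$

The events in Steps I to IV hold together with probability at least $0.94$ over $\Omega$ and the $X_j$. By Fubini's theorem, we can fix the $X_j$ so that they hold with probability at least $0.9$ over $\Omega$. The resulting $V$ satisfies (4.6), and Lemma 4.1 completes the proof of Theorem 2.1. ∎

### 4.3 Proofs of Theorem 2.2 and Theorem 2.3

We need a one-sided sampling inequality of a standard type. Its proof combines Maurey's empirical method, as in [13], with a decomposition into level sets, as in [9].

**Lemma 4.3.** *Let $k_1,\dots,k_m$ be independent with average law $p$, let $m\le N^d$, and fix $B\subset G$. With probability at least $1-N^{-2}$, every $f\in\mathbb C^G$ satisfies*
$$\sum_{k\in B}p(k)|Af(k)|^2\lesssim\frac1m\sum_{i\ge1:\,k_i\in B}|Af(k_i)|^2+\frac Lm\|f\|_1^2 .\tag{4.11}$$

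*Proof.* Normalize so that $\|\operatorname{Re}f\|_1+\|\operatorname{Im}f\|_1=1$. Then $|Af|\le1$, and $f$ is a convex combination of the $4N^d$ vectors $\pm1_{\{t\}}$ and $\pm i1_{\{t\}}$.

Let $\tau\in[m^{-1/2},1]$ be a power of two. By Hoeffding's inequality and a union bound over frequencies, some average $f'$ of $\lceil C\tau^{-2}\log N\rceil$ such vectors satisfies $\|Af-Af'\|_\infty\le\tau/3$. The set $U=B\cap\{|Af'|>2\tau/3\}$ then satisfies
$$B\cap\{|Af|>\tau\}\subset U\subset B\cap\{|Af|>\tau/3\}.$$
It belongs to a family of at most $\exp(C\tau^{-2}\log^2N)$ sets that does not depend on $f$.

For fixed $U$, the number $Z$ of indices $i\ge1$ with $k_i\in U$ satisfies $\mathbb Ee^{-Z}\le e^{-mp(U)/2}$. Thus $\mathbb P(Z\le mp(U)/2-\lambda)\le e^{-\lambda}$. A union bound shows that, with the required probability, for all $f$ and $\tau$,
$$p\big(B\cap\{|Af|>\tau\}\big)\le\frac2m\#\{i\ge1:k_i\in B,\ |Af(k_i)|>\tau/3\}+\frac{C\log^2N}{\tau^2m}.$$
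Multiply by $\tau^2$ and sum over the $O(\log N)$ values of $\tau$. The result follows because, for $0\le a\le1$,
$$a^2\le\frac4m+4\sum_\tau\tau^21_{a>\tau},\qquad\sum_\tau\tau^21_{a>\tau/3}\le12a^2.\qquad∎$$

In both proofs below, write $z=\hat x-x$ and $\sigma=\sigma_s(x)$. Since $x$ is feasible, $\|z\|_\Omega\le2\delta$ and (4.5) holds.

*Proof of Theorem 2.2.* Fix an even integer $\Lambda=\Lambda(\alpha)$ with $\Lambda^{(1-\alpha)/2}\ge16$, and put $\ell_j=\Lambda^j$. Let $\ell=\ell_J$ be the largest of these numbers satisfying
$$\ell^{1-\alpha}\le\frac{c'm}{sL},\qquad\ell^{1+\alpha}\le\Lambda^2sN^{2-d},$$
where $c'$ is small. We have $J\ge1$ because $m\ge CsL$. We also have $\ell\le N$. For $d=1$ this follows from the first condition, and for $d=2$ from the product of the two. Define
$$\mathcal J=\sum_{j=1}^J8^{J-j}\omega_{\ell_j}.\tag{4.12}$$

By (4.1), $|\beta_h(k)|^2\le(N/(h\langle k\rangle))^\alpha$ for $1\le h\le N$. Hence $\|M_hf\|_2\lesssim h^{-\alpha/2}[f]$ for every $f$.

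Put $R=\max_{u\in Q_\ell}[D_uz]$. For $u\in Q_{\ell_j}$ and $|T|\le2\ell_js$,
$$\|P_TD_uz\|_1\le\|D_u(z-M_{\ell_{j-1}}z)\|_1+|T|^{1/2}\|M_{\ell_{j-1}}D_uz\|_2\le2\omega_{\ell_{j-1}}(z)+C\sqrt{s\ell_j^{1-\alpha}}\,R .$$
Insert this into (4.5). Since $\omega_1=0$, the terms $\omega_{\ell_{j-1}}(z)$ contribute at most $\mathcal J(z)/2$. By the choice of $\Lambda$, the remaining sums are geometric and are dominated by $j=J$. Therefore
$$\omega_\ell(z)\le\mathcal J(z)\lesssim\sqrt{s\ell^{1-\alpha}}\,R+\ell\sigma .$$

On the other hand, Lemma 4.3 with $B=G$ and (4.2) give $R\lesssim\delta+\sqrt{L/m}\,\omega_\ell(z)$. For small $c'$, these two inequalities imply
$$\omega_\ell(z)\lesssim\sqrt{s\ell^{1-\alpha}}\,\delta+\ell\sigma,\qquad R\lesssim\delta+\sqrt{\ell^{1+\alpha}/s}\;\sigma\lesssim\delta+N^{1-d/2}\sigma .$$

Finally, $\|z-M_\ell z\|_2\le\max_{u\in Q_\ell}\|D_uz\|_2\lesssim R$. Together with (4.3), this gives
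$$\|z\|_2\lesssim\Big(1+N^{1-d/2}\sqrt{s/\ell^{1+\alpha}}\Big)\delta+N^{1-d/2}\sigma .$$
By maximality of $\ell$, either $\ell^{1-\alpha}\gtrsim m/(sL)$ or $\ell^{1+\alpha}\ge sN^{2-d}$. In both cases the coefficient of $\delta$ is $\lesssim\mathcal A_\alpha(s,m/L)$. ∎

*Proof of Theorem 2.3.* If $d=1$, let $\ell=2^J$ be the largest power of two not exceeding $N/s$. If $d=2$, let it be the smaller of $N$ and the first power of two above $C's\log^2N$, with $C'$ large. Define
$$\mathcal J=\sum_{j=1}^J2^{-j/2}\omega_{2^j}.\tag{4.13}$$
By (4.5) and the Cauchy–Schwarz inequality,
$$\mathcal J(z)\lesssim\sqrt s\,\log N\,\|z\|_2+\sqrt\ell\,\sigma .\tag{4.14}$$

Split $z=z_{\rm hi}+z_{\rm lo}$ according to whether $|k|\ge N/\ell$. On the shell $S_j=\{2^{-j}N\le|k|<2^{1-j}N\}$ we have
$$\tfrac12\le|1-\beta_{2^j}|\le2,\qquad p\gtrsim N^{-d}\max\{1,2^j/\log N\}.$$
Apply Lemma 4.3 on each shell to $f=z-M_{2^j}z$. This gives
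$$N^{-d}\sum_{k\in S_j}|Az(k)|^2\lesssim\frac1m\sum_{i:\,k_i\in S_j}|Az(k_i)|^2+\frac{\log^4N}m\,2^{-j}\omega_{2^j}(z)^2 .$$
Sum over $j\le J$, and use (4.14) and $m\ge Cs\log^6N$:
$$\|z_{\rm hi}\|_2\le C\delta+\tfrac14\|z\|_2+\frac{C\sqrt{\ell/s}}{\log N}\,\sigma .$$
The coefficient of $\sigma$ is $O(\sqrt N/s)$ for $d=1$, and $O(1)$ for $d=2$.

If $d=1$, every low frequency has $|k|<2s$, so $mp(k)\ge10\log N$. With probability at least $1-N^{-2}$, all of them are sampled. Then $\|z_{\rm lo}\|_2\le\sqrt{m/N}\,\|z\|_\Omega\le2\delta$.

If $d=2$ and $\ell=N$, the only low frequency is zero, and again $\|z_{\rm lo}\|_2\le2\delta$. Otherwise (4.1) and (4.3) give
$$\|z_{\rm lo}\|_2\lesssim\|M_{\ell/2}z\|_2\lesssim\delta+\mathcal J(z)/\sqrt\ell .$$
By (4.14) and the choice of $C'$, we get $\|z_{\rm lo}\|_2\le C\delta+\frac14\|z\|_2+C\sigma$.

Adding the high and low parts proves the bounds. The total failure probability is at most $(J+1)N^{-2}\le1/N$. ∎

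### 4.4 Proofs of Theorem 2.4 and Proposition 2.5

*Proof of Theorem 2.4.* First let $d=1$. Let $w$ be the staircase of Lemma 4.2, so that $\|w\|_\Omega\le C_1\sqrt m/K$ with probability at least $0.9$. Put
$$\delta=2C_1\sqrt m/K,\qquad\Theta=\sqrt s\,\delta,\qquad q=\lceil\log^7N\rceil .$$
Choose the power of two $K$ so that $C_2L\le\Theta<2C_2L$, where $C_2$ is a large constant. Then $K\asymp\sqrt{sm}/\Theta$, and $4\le K\le N/q$ for large $N$. Implicit constants below do not depend on $C_2$, and $o(1)$ refers to $N\to\infty$ with $C_2$ fixed. Note that $\Theta/\sqrt q=o(1)$.

Let $S$ consist of $n=\lfloor s/2\rfloor$ points at mutual distances greater than $q$. Put
$$\chi=1_S,\qquad x=4\delta\chi,\qquad\Phi f=\frac1{2q}\sum_{0<|u|\le q}f(\cdot+u).$$
Let $\langle\cdot,\cdot\rangle_\Omega$ be the sesquilinear form associated with $\|\cdot\|_\Omega$. With probability at least $0.85$, all of the following hold.

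* **(a)** $\|w\|_\Omega\le\delta$. In particular, $y$ is admissible.
* **(b)** $\|f\|_2\lesssim\|f\|_\Omega+\sqrt{L/m}\,\|f\|_1$ for all $f$.
* **(c)** $|\langle f,\chi\rangle_\Omega-\langle f,\chi\rangle|\lesssim q^{-3/2}\|f\|_1$ for all $f$.
* **(d)** $\|\Phi\chi\|_\Omega^2\lesssim s/q$.

Here (b) is Lemma 4.3. For (c) it suffices to take $f=1_{\{t\}}$. The variables $e^{2\pi ik_it/N}\overline{A\chi(k_i)}$, $i\ge1$, have mean $\chi(t)$, second moment $n$ and modulus at most $n$. Bernstein's inequality and a union bound over $t$ give an error $\lesssim\sqrt{s\log N/m}\lesssim q^{-3/2}$. This also covers the contribution $n/m$ of $k_0$. Finally, (d) follows by Markov's inequality from $\|\Phi\chi\|_2^2\le n/q$ and $n^2/m\le s/q$.

By (b), there is a constant $0<c_2\le1$ such that, for $r\le c_2m/L$ and $\eta\ge0$,
$$\|f\|_1\le2\sqrt r\,\|f\|_2+\eta\quad\Longrightarrow\quad\|f\|_1\lesssim\sqrt r\,\|f\|_\Omega+\eta .\tag{4.15}$$
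Let $\hat x=x+z$ be any minimizer, and put $h=w-z$. Then $\|h\|_\Omega\le\delta$ and $\|z\|_\Omega\le2\delta$.

**Step I: an upper bound on the minimum.** By (c), $\|\chi\|_\Omega^2=n(1+O(q^{-3/2}))$. Put $v=\delta\chi/\|\chi\|_\Omega$. The vector $x+w-v$ is feasible, and $x-v$ is a positive multiple of $\chi$. Since $\|\chi\|_{TV}=2n$ and $\|w\|_{TV}=4$,
$$\|\hat x\|_{TV}\le\|x\|_{TV}-2\delta\|\chi\|_\Omega+4+o(1).\tag{4.16}$$

**Step II: preliminary estimates.** Since $x$ is feasible, (4.4) and (4.15) give $\|Dz\|_1\lesssim\Theta$. Thus $\|D_qz\|_1$ and $\|z-\Phi z\|_1$ are $O(q\Theta)$. As $sq^2L\le m$, (b) then gives $\|D_qz\|_2\lesssim\delta$.

The operator $\Phi$ has a real multiplier, so it is self-adjoint for $\langle\cdot,\cdot\rangle_\Omega$. For both $f=z$ and $f=w$, properties (c) and (d) give
$$\langle f-\Phi f,\chi\rangle=\langle f,\chi\rangle_\Omega+O(\Theta/\sqrt q).$$
For $f=w$, the left side is $O(n/K)=o(1)$, because $|w-\Phi w|\le2\pi/K$. Hence
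$$\langle z-\Phi z,\chi\rangle=-\langle h,\chi\rangle_\Omega+o(1).\tag{4.17}$$

**Step III: a lower bound on the minimum.** The variations of $\hat x$ over the windows $[a,a+q]$, $a\in G$, add up to $q\|\hat x\|_{TV}$. A window that misses $S$ contributes at least $|D_qz(a)|$. Each of the other $(q+1)n$ windows contains exactly one $t\in S$, and contributes at least
$$\operatorname{Re}\big(2\hat x(t)-\hat x(a)-\hat x(a+q)\big).$$
For fixed $t$, these last terms add up to $2q\operatorname{Re}(\hat x-\Phi\hat x)(t)$. Since $\Phi x=0$ on $S$,
$$\|\hat x\|_{TV}\ge\|x\|_{TV}+2\operatorname{Re}\langle z-\Phi z,\chi\rangle+\frac{\|D_qz\|_1}q-\frac{\sqrt{(q+1)n}}q\|D_qz\|_2 .$$
The last term is $O(\Theta/\sqrt q)$. Comparing with (4.16) and (4.17), we find
$$\frac{\|D_qz\|_1}q+2\Big(\delta\|\chi\|_\Omega-\operatorname{Re}\langle h,\chi\rangle_\Omega\Big)\le4+o(1).$$
Both terms on the left are nonnegative. Therefore
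$$\|D_qz\|_1\le(4+o(1))q,\qquad\|h-v\|_\Omega^2\le2\delta^2-2\operatorname{Re}\langle h,v\rangle_\Omega\lesssim\frac\delta{\sqrt s}=\frac{\delta^2}\Theta .\tag{4.18}$$

**Step IV: the error contains the staircase.** Let $\ell$ be the largest multiple of $q$ with $K\ell\le c_2m/L$. Since $m/(KL)\gtrsim\sqrt{m/s}\ge\log^{11}N$, we have $\ell\asymp m/(KL)$. Also $\ell\le N/K$, so $D_\ell w$ is supported on at most $K\ell$ points and $\|D_\ell w\|_1=4\ell$.

By (4.18) and $\|v\|_1\lesssim\Theta=o(q)$,
$$\|D_\ell(z+v)\|_1\le\frac\ell q\|D_qz\|_1+2\|v\|_1\le\|D_\ell w\|_1+o(\ell).$$
Apply (4.4) with $g=D_\ell w$ and $f=D_\ell(z+v-w)=D_\ell(v-h)$. Then (4.15) and (4.18) give
$$\frac{\|f\|_1}\ell\lesssim\sqrt{\frac K\ell}\,\frac\delta{\sqrt\Theta}+o(1)\lesssim\sqrt{\frac L\Theta}+o(1)\lesssim C_2^{-1/2}+o(1).$$
For large $C_2$ it follows that
$$|A(z+v-w)(1)|\le\frac{\|f\|_1}{|1-e^{2\pi i\ell/N}|}\le\frac{N\|f\|_1}{4\ell}\le\frac N{10}.$$
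But $|Aw(1)|\ge N/\pi$ and $|Av(1)|=o(N)$. Hence $|Az(1)|\ge N/5$, and
$$\|z\|_2\ge\sqrt N/5 .$$
Since $\sqrt s\,\delta<2C_2L$, this proves the theorem for $d=1$.

**Step V: two dimensions.** The argument above is unchanged if $x$ and $w$ are kept fixed, while $m$ is replaced by any integer $m'\in[m/2,2m]$ and $\delta$ by $\delta\sqrt{m/m'}$. The factors $2$ and $4$ in the definitions of $\delta$ and $x$ leave room for this.

For $d=2$, take the one dimensional $x_1,w_1,\delta_1$ for the parameters $\lfloor s/N\rfloor$ and $m/N$. Extend $x_1$ and $w_1$ to images that are constant in $t_2$, and put $\delta=\sqrt N\delta_1$. With probability $1-o(1)$, the number $m'$ of random samples on the first axis lies in $[m/(2N),2m/N]$. Given $m'$, these samples are i.i.d. uniform on that axis.

Averaging an image over $t_2$ does not increase its total variation or its distance from $x$. It also preserves feasibility, since $y$ vanishes off the axis. The average of any minimizer is therefore a minimizer of the one dimensional problem with $m'$ samples and constraint radius $\sqrt{m/N}\,\delta_1$.

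With probability at least $3/4$, the data are thus admissible and every minimizer satisfies $\|\hat x-x\|_2\ge N/5$. As $\sqrt s\,\delta\lesssim C_2NL$, the proof is complete. ∎

*Proof of Proposition 2.5.* Let $\lambda(j)=e^{-2\pi ij/N}-1$ be the multiplier of $D$, so that $|\lambda(k)|\ge\sqrt2$. Put $n=\lfloor s/2\rfloor$ and
$$x=\sum_{j=1}^ne^{-2\pi ikt_j/N}1_{\{t_j\}}.$$
Then $Ax(k)=n$. For independent uniform $t_j$, every other Fourier coefficient has second moment $n$. Fix the $t_j$ so that $\sum_{i:\,k_i\ne k}|Ax(k_i)|^2\le mn$.

Let $\delta=2\sqrt m$. Let $y$ equal $2m+n/2$ at the frequency $k$, and zero elsewhere. These data are admissible, because
$$\|y-A_\Omega x\|_2^2\le(2m-n/2)^2+mn\le4m^2 .$$
Every feasible $z$ has $|Az(k)|\ge n/2$, and hence $\|z\|_{TV}\ge n|\lambda(k)|/2$.

By counting, there is $1\le k'\le2m+3$ such that neither $k'$ nor $2k-k'$ occurs in $\Omega$. In particular, both are nonzero. Define $\hat x$ to have mean zero and
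$$D\hat x(t)=\frac{n\lambda(k)}{2N}\,e^{-2\pi ikt/N}\Big(1+\cos\frac{2\pi(k-k')t}N\Big).$$
Its spectrum lies in $\{k,k',2k-k'\}$, and $A\hat x(k)=n/2$. So $\hat x$ is feasible. Its total variation is $n|\lambda(k)|/2$, so it is a minimizer. Finally, for $m\le cN$,
$$\|\hat x-x\|_2\ge\frac{|A\hat x(k')|-n}{\sqrt N}\ge\frac1{\sqrt N}\Big(\frac{n|\lambda(k)|}{4|\lambda(k')|}-n\Big)\gtrsim\frac{s\sqrt N}m\asymp\frac{s\sqrt N}{m^{3/2}}\,\delta.\qquad∎$$

## 5 Concluding remarks

With order $s\log N$ uniform samples, the weak error bounds of [12] reflect a lack of information in the data. With many more samples, the noise term can be reduced polynomially, but in the range of Theorem 2.4 this requires a decoder other than TV minimization. In two dimensions, $1/|k|$ is the flattest power law that gives bounded noise amplification from a nearly linear number of samples.

Some gaps remain. Theorems 2.1 and 2.2 differ by a factor of at most $\log^{3\theta}N$, and their constants are not uniform as $\alpha\to1$. Theorem 2.4 does not cover images with $s<2N$, and its logarithmic exponents have not been optimized. All the noise bounds concern the worst case model of [12], and we make no claim about random noise.
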